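# Cutting the Spanning Tree: a Principle of Space, Frequency and Width in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many channels does a deep convolutional network need before it enjoys the inductive bias of its infinite-width limit? At infinite width, Xiao showed that the cost of learning an interaction among input coordinates is set by the length of the tree joining them to the output. We find the law that replaces this one when the input dimension is $d$ and the network has $d^\beta$ channels. It holds at any fixed depth, for every noncritical $\beta>0$, with or without weight sharing. The tangent model of the finite network learns an interaction if and only if its tree can be *cut* into a forward piece and a backward piece, each shorter than $\beta$. The training time is set by the cheapest such cut, in which edges used by both pieces are paid for twice. Consequently, (1) channels can be traded for training time, (2) weight sharing changes what is learnable, although it leaves the infinite-width kernel unchanged, and (3) hierarchical locality breaks the curse of dimensionality in the width needed for approximation. For a family of short-range interactions we obtain the exact width exponent among all convolutional networks of the given architecture with polynomially bounded weights.

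## 1 Introduction

The architecture of a network decides which functions it learns cheaply. Xiao [1] made this precise for deep convolutional networks of infinite width. He attached to each eigenfunction of the neural tangent kernel [2] a *learning index* $\mathscr L$, the sum of a spatial index and a frequency index. He proved that $d^{\mathscr L}$ is the time, and the number of samples, needed to learn it.

Width is absent from this law, and [1] leaves two questions about it. The first is whether similar results hold at realistic widths. The second is the conjecture that hierarchical locality also lowers the width needed for approximation. Sharp width thresholds are known for fully connected two-layer networks [3, 4], but these have no spatial structure. Concentration around the limiting kernel does not answer the questions, because at small widths the finite and infinite networks learn different functions.

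Our main result is a finite-width eigenspace restructuring theorem. The contributions are as follows.

1. We define a finite-width learning index $\mathscr L_\beta$ by optimizing over cuts of the spanning tree. An eigenfunction of the limiting kernel sits at eigenvalue $d^{-\mathscr L_\beta+o(1)}$ in the spectrum of the finite network's kernel (Theorem 1).
2. Below a *width index* $\mathscr W$, the eigenfunction is asymptotically orthogonal to the entire tangent space. No amount of time or data helps, even when the parameters far outnumber the dimension of its eigenspace.
3. Just above $\mathscr W$, learning can be polynomially slower than at infinite width. Both this slowdown and $\mathscr W$ depend on weight sharing.
4. The same index gives the test error of early-stopped gradient flow (Theorem 2).
5. We prove a quantitative form of the approximation conjecture for nonlinear networks, with a matching lower bound for a family of short-range interactions (Theorem 3).

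Section 2 gives a toy example and Section 3 sets up the networks. Section 4 states the results and Section 5 interprets them. Related work and limitations are in Sections 6 and 7. The appendices contain the proofs.

## 2 Motivation and a Toy Example

This section is heuristic. Let $d=p^4$, and take four layers with filter size $p$, with $N$ channels and unshared weights. The target is $x_1x_2x_3x_4x_5$, with all five coordinates in one patch. At infinite width it is learned in time $p^8$: a factor $p^3$ to locate the patch and $p^5$ to select the coordinates.

The gradient with respect to a weight is a forward activation times a backpropagated signal. Each of these is an $N$-dimensional vector, so each can resolve at most $N$ features. There are several ways to assemble the target from them.

* In the first layer, the input supplies $x_1$ and the backward signal supplies $x_2x_3x_4x_5$. This needs $N\gg p^4$ and takes time $p^8$.
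* In the second layer, the activation supplies $x_1x_2x_3$ and the backward signal supplies $x_4x_5$. The backward signal must also identify which of $p$ patches is meant. Each side has $p^3$ features to resolve, so $N\gg p^3$ suffices. However, the patch has now been selected twice, and the time is $p^9$.

We will prove that for $N\ll p^3$ no combination of layers works, and that for $p^3\ll N\ll p^4$ the time $p^9$ cannot be improved.

## 3 Neural Computations on Trees

### 3.1 Architectures

Fix $L\ge1$ and filter sizes $k_1=p,k_2,\dots,k_{L+1}$ with product $d$. Strides equal filter sizes. For some $L_0\geq 1$, assume that $k_l\asymp d^{\alpha_l}$ with $\alpha_l>0$ when $l\le L_0$, and that $k_l=1$, $\alpha_l=0$ when $l>L_0$. This covers the MLPs of [1], and its shallow and deep CNNs with polynomially growing filters.

The network is indexed by a tree. Its leaves, at level $0$, are the $d$ input coordinates. A node of level $l\geq1$ has $k_l$ children, and the root $o$ has level $L+1$. Levels $1,\dots,L$ are *hidden*. Let $n_l$ be the number of nodes of level $l$, and write $v\to u$ if $v$ is a child of $u$.

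Nodes of level $1$ correspond to patches. The patches of the input $x$ are independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$.

Let $N_0=N_{L+1}=1$ and $N_1=\dots=N_L=N\asymp d^\beta$. Set $h_v=x_v$ at the leaves. For $u$ of level $l$, set

$$
z_u=\sum_{v\to u}W_vh_v,\qquad h_u=\phi(z_u),\qquad W_v=\frac{\omega_v}{\sqrt{k_lN_{l-1}}}\in\mathbb R^{N_l\times N_{l-1}} .
$$

The output is $\mathcal N_\omega(x)=z_o$. The blocks $W_v$ feeding level $l$ form *layer* $l$.

* In a **locally connected network (LCN)**, all blocks are separate parameters.
* In a **convolutional network (CNN)**, $\omega_v$ depends only on the level of $v$ and its position among its siblings.

Put $\nu_l=n_l$ for an LCN and $\nu_l=1$ for a CNN. The number of parameters is $P=\sum_l\nu_lk_lN_{l-1}N_l$. They are initialized independently, as uniform signs in layer $L+1$ and standard Gaussians elsewhere.

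### 3.2 The linearized network

The tangent model and the empirical tangent kernel, with all layers trainable, are

$$
\Phi(x)=\nabla_\omega\mathcal N_\omega(x),\qquad F_\vartheta=\vartheta\cdot\Phi,\qquad \Theta(x,x')=\Phi(x)\cdot\Phi(x').
$$

We regard $\Theta$ as a random operator on $L^2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in $x$, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 4 Main Results

### 4.1 Assumptions

**Assumption-$\phi$.** The activation is smooth, and its derivatives of every positive order are bounded. Moreover:

(a) For standard Gaussian $Z$, we have $\mathbb E\phi(Z)=0$, $\mathbb E\phi(Z)^2=1$, and $\mathbb E\phi^{(s)}(Z)\ne0$ for all $s\ge1$.

(b) The functions $z^i\phi(z)^n\phi'(z)^e$, with $i,n\ge0$ and $e\in\{0,1\}$, are linearly independent.

Part (a) is the admissibility condition of [1]. Both parts hold for a suitable multiple of $\sin(z+\pi/4)-(2\mathrm e)^{-1/2}$.

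**Assumption-$\beta$.** The exponent $\beta>0$ lies outside the discrete set $\Gamma$ of nonnegative integer combinations of the $\alpha_l$.

Both assumptions are in force throughout.

Let $G$ be the group generated by the automorphisms of the tree and the orthogonal transformations of individual patches. A **target** is a function $f\in L^2$ with mean zero and norm one. For an LCN it is arbitrary. For a CNN we require it to be random, independent of the weights, with a $G$-invariant law. An example is an arbitrary function composed with a uniformly random element of $G$.

### 4.2 Cuts, learning indices and width indices

Give each edge between levels $l-1$ and $l$ the length $\alpha_l$. Write $\ell(\cdots)$ for the length of the smallest subtree containing the listed nodes.

A nonempty set $S$ of leaves is *learnable* if it has a common hidden ancestor. In that case, the learning index of $x_S=\prod_{i\in S}x_i$ in the sense of [1] is $\mathscr L(S)=\ell(S,o)$.

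**Definition 1 (Cuts).** A *cut* of a learnable set $S$ consists of an edge $v\to u$ and a partition $S=A\sqcup B$. We require $A$ to be nonempty and to lie in the subtree of $v$, and $B=\emptyset$ if $u=o$. The *forward index*, *backward index* and *cost* of the cut are

$$
\mathsf a=\ell(A,v),\qquad
\mathsf b=\begin{cases}\ell(B,u,o)&\text{(CNN)}\\ \ell(B,u,o)-\ell(u,o)&\text{(LCN)}\end{cases},\qquad
\mathsf c=\ell(A,v)+\ell(v,u)+\ell(B,u,o).
$$

**Definition 2 (Width index and finite-width learning index).** Taking minima over all cuts of $S$, set

$$
\mathscr W(S)=\min\,\max(\mathsf a,\mathsf b),\qquad 
\mathscr L_\beta(S)=\min\{\mathsf c:\ \mathsf a<\beta,\ \mathsf b<\beta\}.
$$

An empty minimum is $+\infty$. Both indices are $+\infty$ if $S$ is not learnable.

Thus $\mathscr L_\beta\ge\mathscr L$, and $\mathscr L_\beta<\infty$ exactly when $\beta>\mathscr W$. A cut in which $v$ is a leaf has cost $\mathscr L$, so $\mathscr L_\beta=\mathscr L$ for large $\beta$.

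Assign a degree to each patch, and consider the span of the products of spherical harmonics with these degrees. An *eigenspace* $E$ is the sum of such spans over one orbit of the tree automorphisms. The eigenspaces decompose $L^2$ orthogonally.

The monomial $x_S$ lies in one eigenspace $E(S)$, to which we assign the indices of $S$. Every nonconstant eigenspace of degree at most $p$ arises this way. The others receive infinite indices. For bounded $|S|$, choosing the tree edge by edge gives

$$
\dim E(S)\asymp d^{\ell(S,o)}. \tag{1}
$$

Let $\Pi_{<\tau}$ be the projection onto the sum of the eigenspaces with $\mathscr L_\beta<\tau$.

### 4.3 Eigenspace restructuring at finite width

**Theorem 1.** *Let $\tau\in(0,\infty]\setminus\Gamma$ and $t=d^\tau$. There is $c>0$ such that, uniformly over targets $f$,*

$$
\mathbb E\,\big\|\mathbf 1_{(1/t,\infty)}(\Theta)f-\Pi_{<\tau}f\big\|^2\lesssim d^{-c}
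\qquad\text{and}\qquad
\mathbb E\,\big\|(I-\mathrm e^{-t\Theta})f-\Pi_{<\tau}f\big\|^2\lesssim d^{-c}.
$$

The first estimate locates each eigenspace in the spectrum of $\Theta$. The second describes population gradient flow at time $t$. For $\tau=\infty$, both operators are the projection onto the tangent space $\{F_\vartheta\}$. The best tangent approximation of $f$, with no restriction on $\vartheta$, therefore keeps exactly the components with $\mathscr W<\beta$.

### 4.4 Generalization

Draw $m\asymp d^r$ independent inputs with labels $y_i=f(x_i)+\varepsilon_i$. The noise is i.i.d., centered, of bounded variance, and independent of everything else. Run gradient flow on $\frac1{2m}\sum_i(F_\vartheta(x_i)-y_i)^2$ from $\vartheta=0$, and let $\hat f_t$ be the predictor at time $t$.

**Theorem 2.** *If $0<\tau<r$, $\tau\notin\Gamma$ and $t=d^\tau$, then $\|\hat f_t-\Pi_{<\tau}f\|\to0$ in probability. For sufficiently large $\kappa=\kappa(d)$, the same holds when $F_\vartheta$ is replaced by the nonlinear model*

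$$
\kappa\,(\mathcal N_{\omega+\vartheta/\kappa}-\mathcal N_\omega). \tag{2}
$$

In particular, if $r\notin\Gamma$ and $\tau$ is slightly below $r$, the test error is $\|f-\Pi_{<r}f\|^2+o_{\mathbb P}(1)$.

### 4.5 Approximation

The next result concerns nonlinear networks with freely chosen weights.

**Theorem 3.**

*(a) Let the target $f$ lie in the sum of the eigenspaces with $\mathscr W<\beta$. With probability tending to one, $f$ is within $d^{-c}$ of a network of the same architecture with $2N$ channels and weights bounded by $d^C$. For an LCN this holds for every such $f$, once $d$ is large.*

*(b) Consider the CNN with $d=p^L$ and $k_1=\dots=k_L=p$. Let $1\le k\le L-2$ with $L-k$ even, and let $f$ be uniform on the unit sphere of the eigenspace of degree-$k$ interactions within one patch. Set*

$$
\beta^*=\frac12+\frac{k-2}{2L}.
$$

*If $\beta>\beta^*$, then with probability tending to one some such CNN with $N$ channels and polynomially bounded weights is within $o(1)$ of $f$. If $\beta<\beta^*$, then for any fixed polynomial bound on the weights, with probability tending to one none is within $1/2$ of $f$.*

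### 4.6 Remarks

1. The hard direction of Theorem 1 is the negative one. The tangent space can have much larger dimension than $E$, so dimension counting is insufficient. Large weight changes in different layers could also cancel and leave a useful function behind. Lemma 3 rules this out by showing that the change in the output controls the changes in all forward and backward signals.
2. The positive direction is constructive. A single rank-one update, on the edge that is cut, produces $x_S$.

## 5 Interpretation of the Main Results

**MLPs.** These are the degenerate case: every cut of a degree-$k$ interaction has cost $k$. With one hidden layer, $\mathscr W=k-1$, in agreement with [3]. With more hidden layers, $\mathscr W=\lceil k/2\rceil$ for $k\ge2$. There is no trade-off between width and time.

**Deep CNNs.** Take $L=4$ and $k_1=\dots=k_4=d^{1/4}$, the deepest architecture in the synthetic experiments of [1]. Enumerating cuts gives the following.

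| Interaction | $\mathscr L$ | $\mathscr W$ (LCN) | $\mathscr W$ (CNN) |
|---|---|---|---|
| linear | $1$ | $0$ | $1/2$ |
| degree 2, one patch | $5/4$ | $1/4$ | $1/2$ |
| degree 2, maximally separated | $2$ | $1$ | $1$ |
| degree 3, maximally separated | $3$ | $2$ | $2$ |
| degree 5, one patch | $2$ | $3/4$ | $1$ |

The fourth row shows that counting parameters is misleading. For $11/8<\beta<2$, the CNN has far more than $d^3$ linearly independent tangent features, yet it cannot fit this $d^3$-dimensional eigenspace.

The last row is the toy example. The LCN has $\mathscr L_\beta=9/4$ for $3/4<\beta<1$, and $\mathscr L_\beta=2$ for $\beta>1$. The CNN has $\mathscr L_\beta=9/4$ for $1<\beta<5/4$, and $\mathscr L_\beta=2$ for $\beta>5/4$.

**Weight sharing.** A shared filter acts at every location, so the backward signal must spend channels to identify the location. This is the term $\ell(u,o)$ that separates the two backward indices.

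**High-resolution networks.** Let all filters have size $d^{1/L}$ with $L$ large, and consider single-patch interactions of fixed degree $k$. An LCN needs only $d^{O(k/L)}$ channels, and a CNN needs $d^{1/2+O(k/L)}$. The dependence of the exponent on the degree vanishes as the hierarchy gets finer. This is the effect conjectured in [1].

## 6 Additional Related Work

The closest finite-width results concern fully connected two-layer networks. Ghorbani et al. [3] found the approximation threshold of the tangent model. Montanari and Zhong [4] showed that it generalizes like its limiting kernel once $Nd\gg m$. Mei et al. [5] treated random features. For deep MLPs, Bombari et al. [6] bounded the smallest eigenvalue of the tangent Gram matrix at width about $\sqrt m$. That gives memorization but does not determine which functions are learned.

Infinite-width convolutional kernels are analyzed in [1, 7, 8]. Without pooling, they do not distinguish CNNs from LCNs [9]. Mori and Weber [10] compare the two under online SGD in a shallow teacher–student model.

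Several ideas in our proofs have precedents. The spanning-tree bound on mixed derivatives is a finite-width version of the key lemma of [1]. Splitting monomials into two factors is a familiar device in arithmetic complexity [11]. Lemma 3 is a quantitative relative of the identifiability results of [12, 13], and its second half imitates the Skorokhod isometry [14]. We also use Gaussian conditioning as in [15, 16], and the lazy scaling (2) is from [17].

## 7 Discussion and Conclusion

At infinite width, the length of a spanning tree determines the cost of learning. At finite width, the tree must also split into two pieces that fit through the channels, and the cheapest such splitting determines the cost.

Theorems 1 and 2 concern lazy training and do not describe feature learning. Theorem 2 uses early stopping and does not cover minimum-norm interpolation. For CNNs we treat randomly oriented targets, so specially aligned targets could behave differently. Pooling, unequal widths, critical exponents and activations outside Assumption-$\phi$, such as ReLU and tanh, are not covered.

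## A Estimates at Initialization

For deterministic $\sigma$, write $X\prec\sigma$, or $X=O_\prec(\sigma)$, if $(\mathbb E|X|^n)^{1/n}\le C_{n,\epsilon}d^\epsilon\sigma$ for all $n\geq1$ and $\epsilon>0$. The expectation is over weights and inputs, and the bound is uniform in all indices. This relation is preserved by products, averages and maxima of polynomially many terms.

We use two facts repeatedly.

**(C)** An average of $N$ conditionally independent terms, each $\prec1$, is within $O_\prec(N^{-1/2})$ of its conditional mean.

**(P)** Let $u$ have level $l$. Suppose the vectors $y_v$ are independent of layer $l$ and satisfy $|y_v|\prec\sigma_v\sqrt{N_{l-1}}$. Then each entry of $\sum_{v\to u}W_vy_v$ is $\prec(k_l^{-1}\sum_v\sigma_v^2)^{1/2}$.

Fact (C) is the Marcinkiewicz–Zygmund inequality. Fact (P) holds because siblings use independent sub-Gaussian blocks, also in a CNN.

Standard Gaussian estimates give two further bounds, with superpolynomially small failure probability. For hidden $v$ with parent of level $l$,

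$$
\|W_v\|_{\rm op}^2\lesssim 1/k_l,\qquad |W_ve_j|^2\ge N_l/(2k_lN)\quad\text{for all } j. \tag{3}
$$

In Appendices A–C we allow a CNN to apply a fixed orthogonal matrix to each patch before the shared first filter. Fact (P) is unaffected, and for fixed weights the nodes of one level remain identically distributed. All estimates are uniform in these matrices.

Let $\delta_u=\nabla_{z_u}\mathcal N$ and $\gamma_u=\nabla_{h_u}\mathcal N$. Write $\partial_A=\prod_{i\in A}\partial_{x_i}$ for sets $A$ of bounded size.

**Lemma 1.** *Let $u,v$ be hidden nodes.*

*(a) We have $z_{v,j},h_{v,j}\prec1$ and $|h_v|^2/N=1+O_\prec(N^{-1/2})$. If $x,x'$ are independent below $v$, then $h_v(x)\cdot h_v(x')/N\prec d^{-c_0}$, where $c_0=\min(\alpha_1,\beta)/2$.*

*(b) Uniformly over fixed $x\in\mathbb R^d$, for nonempty $A$ below $v$ and any $B$,*

$$
\partial_Ah_{v,j}\prec d^{-\ell(A,v)/2},\qquad \partial_B\delta_{u,j}\prec N^{-1/2}d^{-\ell(B,u,o)/2}.
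$$

*Also $\gamma_{u,j}\prec N^{-1/2}d^{-\ell(u,o)/2}$.*

*(c) We have $|\Phi(x)|\prec1$.*

*(d) Multiply channel $j$ of every activation of level $l$ by $s\in[0,1]$. Then $\partial_s^Kz_{w,i}\prec N^{-K/2}$ for each $K\ge0$ and each $w$ above level $l$, uniformly in $s$.*

*Proof.* (a) Given the lower layers, the pairs $(z_{v,j}(x),z_{v,j}(x'))$ are i.i.d. Gaussian. Their covariance is the average of the children's normalized Gram matrices. At level $1$ this has unit diagonal and off-diagonal entry $\prec p^{-1/2}$. The Gaussian expectations of $\phi(z)^2$ and $\phi(z)\phi(z')$ are locally Lipschitz in the covariance, with polynomially growing constants. They equal $1$ and $0$ at the identity. Apply (C) and induct.

(b) To produce $\sqrt N\delta_{u,j}$, add $\epsilon\sqrt Ne_j$ to $z_u$ and regard $\epsilon$ as one more variable, located at $u$. For a nonempty set $I$ of variables in the subtree of $w$, we claim that $|\partial_Ih_w|\prec\sqrt N d^{-\ell(I,w)/2}$.

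Suppose the variables lie strictly below $w$. Then $\partial_Iz_w$ vanishes unless they lie in the subtree of a single child. In that case (P) and induction give $\partial_Iz_{w,i}\prec d^{-\ell(I,w)/2}$. By the chain rule, $\partial_Ih_{w,i}$ is a sum over partitions $I=I_1\sqcup\dots\sqcup I_s$ of terms

$$
\phi^{(s)}(z_{w,i})\prod_a\partial_{I_a}z_{w,i}.
$$

The claim follows from $\sum_a\ell(I_a,w)\ge\ell(I,w)$.

If $w=u$ and $\epsilon\in I$, then $\partial_Ih_u=\sqrt Ne_j\,\partial_{I\setminus\{\epsilon\}}\phi'(z_{u,j})$, and the same expansion applies. Applying (P) at the root gives the bound on $\delta_u$. For $\gamma_u$, perturb $h_u$ instead.

(c) Differentiate in one parameter of layer $l$. The derivative of $z_w$ has norm $\prec(k_lN_{l-1})^{-1/2}$ at each node $w$ of level $l$, and in an LCN it is nonzero at only one node. By (P), the derivative of the output is $\prec(\nu_lk_lN_{l-1}N_l)^{-1/2}$. Square and sum.

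(d) The $s$-derivative of each activation of level $l$ has norm $\prec1$, and its higher derivatives vanish. Apply (P) and the chain rule inductively. ∎

## B A Crucial Lemma

A dot denotes the derivative of a quantity with respect to the parameters, in the direction $\vartheta$. Put $\theta_v=\dot W_v$ and $F=F_\vartheta=\dot z_o$. Then

$$
\dot z_u=\sum_{v\to u}(\theta_vh_v+W_v\dot h_v),\qquad \dot h_v=\phi'(z_v)\odot\dot z_v,
$$

where $\dot h_v=\dot z_v=0$ at the leaves.

### B.1 Integration by parts in a neuron

The neurons are not independent functions of $x$. We show that one can nevertheless integrate by parts in each of them separately.

Fix a hidden node $v$ of level $l$ and a channel $j$. Let $\mathbf w_j$ be the collection of $j$-th rows of the blocks of layer $l$. Let $q=q(x)$ be the variance of $z_{v,j}$ given $x$ and the lower layers.

A *$j$-monomial* is an expression $M=M_1M_2M_3\,\phi'(z_{v,j})^e$, with $e\in\{0,1\}$, in which

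* $M_1\prec1$ does not depend on $\mathbf w_j$;
* $M_2\prec1$ does not depend on the input coordinates below $v$;
* $M_3$ is a product of boundedly many factors, each either $h_{v',j}$ with $v'$ of level $l$, or $\phi^{(s)}(z_{w,i})$ with $w$ above level $l$ and $s$ bounded.

Regard the higher levels as functions of the activations of level $l$, and define

$$
\mathsf D_jM=M_1M_2\,\frac{\partial M_3}{\partial h_{v,j}}\,\phi'(z_{v,j})^e,\qquad \mathsf D_j'M=e\,M_1M_2M_3 .
$$

**Lemma 2.** *For every $D>0$ there are bounded functions $\Psi,\Psi'$ on $\mathbb R^2$, independent of $d$, with the following property. Put $\Psi_j=\Psi(q,z_{v,j})$ and $\Psi'_j=\Psi'(q,z_{v,j})$. Then every $j$-monomial satisfies*

$$
\mathbb E\big|\langle\Psi_j,M\rangle-\langle1,\mathsf D_jM\rangle\big|+\mathbb E\big|\langle\Psi'_j,M\rangle-\langle1,\mathsf D'_jM\rangle\big|\lesssim d^{-D}.
$$

*The choice of $\Psi,\Psi'$ does not depend on $M_1,M_2$.*

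*Proof.* We treat $\Psi$. The argument for $\Psi'$ is the same.

Replace $M_3$ by its Taylor polynomial of degree $K$ at the origin in the variables $(h_{v',j})_{v'}$. Lemma 1(d) bounds the resulting errors in $M_3$ and in $\partial M_3/\partial h_{v,j}$ by $O_\prec(d^CN^{-K/2})$, with $C$ independent of $K$. Choose $K$ so that these are $\prec d^{-D-1}$.

The Taylor coefficients are computed with channel $j$ switched off, so they do not depend on $\mathbf w_j$. They are $\prec d^{C_K}$, and there are at most $d^{C_K}$ of them. The factors $h_{v',j}$ with $v'\ne v$ can be absorbed into $M_2$. It therefore suffices to prove the estimate, with a larger exponent $D$, for

$$
M=M_1M_2\,\psi(z_{v,j}),\qquad \psi=\phi^n(\phi')^e,\quad n\le K.
$$

Put $\mathsf D\psi=n\phi^{n-1}(\phi')^e$, and fix a large integer $J$. By Assumption-$\phi$(b), the finitely many functions $z^i\psi$ with $i<J$ are linearly independent on some compact interval. For $q\in[1/2,2]$, invert their Gram matrix on this interval under the law $\mathsf N(0,q)$. This yields $\Psi(q,\cdot)$, bounded uniformly in $q$, such that for every such $\psi$,

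$$
\chi=\Psi(q,\cdot)\psi-\mathsf D\psi\quad\text{is orthogonal under }\mathsf N(0,q)\text{ to all polynomials of degree}<J.
$$

For other $q$, set $\Psi=\chi=0$. By Lemma 1(a), this case contributes less than any power of $1/d$.

Let $x,x'$ be independent below $v$ and equal elsewhere. Over $\mathbf w_j$, the pair $z_{v,j}(x),z_{v,j}(x')$ is Gaussian. When both variances lie in $[1/2,2]$, its correlation is $\rho\prec d^{-c_0}$. The Hermite expansion gives $|\mathbb E_{\mathbf w_j}\chi(x)\chi(x')|\lesssim|\rho|^J$.

Let $\mathbb E_v$ integrate over the coordinates below $v$. Since $M_1$ does not depend on $\mathbf w_j$,

$$
\mathbb E\big(\mathbb E_v[M_1\chi]\big)^2\lesssim\mathbb E\big[|M_1(x)M_1(x')|\,|\rho|^J\big]\lesssim d^{1-c_0J}.
$$

The error to be bounded is $\mathbb E_x[M_2\,\mathbb E_v[M_1\chi]]$. Apply Cauchy–Schwarz and take $J$ large. ∎

We will apply Lemma 2 to quadratic forms in $\vartheta$ whose coefficients are sums of $d^{O(1)}$ monomials, where the exponent does not depend on $D$. By Markov's inequality and a union bound, the resulting identities hold with probability $1-O(d^{-1})$, simultaneously for all nodes, channels and $\vartheta$, up to errors $d^{-D}|\vartheta|^2$. Here $D$ is as large as we wish. We write $\doteq$ for equality up to such errors.

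For $j'\ne j$, the functions $\Psi_{j'}$ and $\Psi'_{j'}$ do not depend on $\mathbf w_j$, so they may be included in $M_1$.

### B.2 The output controls every layer

**Lemma 3.** *Fix $\epsilon>0$. With probability $1-O(d^{-1})$, every $\vartheta$ satisfies $|\vartheta|^2\lesssim P\|F\|^2$. On the same event, for every edge $v\to u$ with $u$ of level $l$:*

*(a) $|\theta_v|^2+\|\dot z_u\|^2\lesssim\nu_lN_l\|F\|^2$;*

*(b) $\|\theta_v^\top\delta_u\|\lesssim d^\epsilon\|F\|$ if $v$ is hidden.*

*Proof of (a).* Let $v$ be hidden, and fix a row $i$. The contribution of $v$ to $\dot z_{u,i}$ is

$$
Z=\sum_j\big(a_jh_{v,j}+g_j\phi'(z_{v,j})\big),\qquad a_j=(\theta_v)_{ij},\quad g_j=(W_v)_{ij}\dot z_{v,j}.
$$

Each $g_j$ is a linear combination of terms of the form $M_1M_2$. Put

$$
Y=\sum_j(a_j\Psi_j+g_j\Psi_j'),\qquad \sigma^2=\sum_j(a_j^2+\|g_j\|^2).
$$

Lemma 2 gives

$$
\langle Z-\mathbb E_xZ,Y\rangle\doteq\sigma^2,\qquad \|Y\|^2\doteq\sum_j\|a_j\Psi_j+g_j\Psi'_j\|^2\lesssim\sigma^2 .
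$$

By Cauchy–Schwarz, $\sigma^2\lesssim\operatorname{Var}_xZ+d^{-D}|\vartheta|^2$.

Different children of $u$ depend on disjoint patches, so their variances add. Summing over rows and children and using (3), we get

$$
\sum_{v\to u}\Big(|\theta_v|^2+\frac{N_l}{k_lN}\|\dot z_v\|^2\Big)\lesssim\|\dot z_u\|^2+d^{-D}|\vartheta|^2. \tag{4}
$$

This also holds for $l=1$, because the input coordinates are orthonormal.

Iterate (4) downward from $\dot z_o=F$. Up to the error terms, the sum of $\|\dot z_u\|^2$ over level $l$ is $\lesssim n_lN_l\|F\|^2$. In a CNN the $n_l$ summands are equal. This gives (a). It also bounds the sum of $|\theta_v|^2$ over the distinct blocks of layer $l$ by $C\nu_lN_l\|F\|^2$.

Multiplying by $k_lN_{l-1}$ and summing over layers yields $|\vartheta|^2\lesssim P\|F\|^2+d^{-D}|\vartheta|^2$. The last term can be absorbed on the left. All the error terms are then negligible compared with $\|F\|^2$.

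*Proof of (b).* Let $\lessapprox$ hide factors $d^\epsilon$ with $\epsilon$ arbitrarily small. Put $g=\theta_v^\top\delta_u$. We prove $\|g\|+\|\dot\gamma_v\|\lessapprox\|F\|$ by downward induction. If $u=o$, then $g=\dot\gamma_v=\theta_v^\top$, and (a) applies.

Let $u$ be hidden, with parent $u'$. The Hessian $H_u=\nabla^2_{z_u}\mathcal N$ satisfies $H_o=0$ and

$$
H_u=\operatorname{diag}(\phi''(z_u)\odot\gamma_u)+\operatorname{diag}(\phi'(z_u))\,W_u^\top H_{u'}W_u\operatorname{diag}(\phi'(z_u)).
$$

Lemma 1(b) and (3) give

$$
\max_j|\gamma_{u,j}|+\|H_u\|_{\rm op}\prec(n_lN)^{-1/2}. \tag{5}
$$

Inputs on which (5) fails by a factor $d^\epsilon$ have superpolynomially small probability. By Hölder's and Markov's inequalities, they contribute at most $d^{-D}|\vartheta|^2$ to the quadratic forms below.

Differentiating the backward recursion gives

$$
\dot\gamma_v=g+W_v^\top\big(\phi'(z_u)\odot\dot\gamma_u+\phi''(z_u)\odot\gamma_u\odot\dot z_u\big).
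$$

The matrix $\nabla g=(\mathsf D_{j'}g_j)_{j,j'}$ equals $\theta_v^\top H_uW_v$. By (a), (5), $\nu_l\le n_l$ and the induction hypothesis,

$$
\|\dot\gamma_v-g\|+\|\nabla g\|\lessapprox\|F\|. \tag{6}
$$

Next, $F$ is the sum of $\gamma_{v'}\cdot\dot h_{v'}$ over the level of $v$, plus the derivative of $\mathcal N$ in the higher layers' parameters. The operator $\mathsf D_j$ does not act on the $\dot h_{v'}$. Symmetry of second derivatives therefore gives $\mathsf D_jF=\dot\gamma_{v,j}$.

Put $Y_j=\Psi_jg_j-\mathsf D_jg_j$ and $Y=\sum_jY_j$. Each term of $Fg_j$ contains $\phi'(z_{v,j})$ at most once, so Lemma 2 applies and gives

$$
\langle F,Y\rangle\doteq\sum_j\langle\mathsf D_jF,g_j\rangle=\langle\dot\gamma_v,g\rangle .
$$

For $j\ne j'$, two applications of Lemma 2 give

$$
\langle Y_j,Y_{j'}\rangle\doteq\langle g_j,\mathsf D_jY_{j'}\rangle\doteq\langle\mathsf D_{j'}g_j,\mathsf D_jg_{j'}\rangle .
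$$

Since $\Psi$ is bounded, $\|Y\|\lesssim\|g\|+\|\nabla g\|+\|F\|$. Combining this with (6),

$$
\|g\|^2=\langle\dot\gamma_v,g\rangle+\langle g-\dot\gamma_v,g\rangle\lessapprox\|F\|\,(\|g\|+\|F\|).
$$

Hence $\|g\|\lessapprox\|F\|$, and (6) gives the same bound for $\dot\gamma_v$. ∎

## C Proof of Theorem 1

In Sections C.1 and C.2, $S$ is a learnable set of bounded size.

### C.1 A cut is necessary

**Proposition 1.** *Suppose that $\mathscr L(S)<\tau\le\mathscr L_\beta(S)$ and $\tau\notin\Gamma$, and let $t=d^\tau$. With probability $1-O(d^{-1})$, every $\vartheta$ satisfies*

$$
|\langle x_S,F_\vartheta\rangle|\lesssim d^{-c}\big(\|F_\vartheta\|+|\vartheta|/\sqrt t\big).
$$

*Proof.* For $A\subseteq S$, let $[Y]_A$ be the part of a function $Y$ that is odd in each coordinate of $A$ and even in each coordinate of $S\setminus A$. This is an orthogonal projection in $L^2$. By the fundamental theorem of calculus, $[Y]_A$ equals $x_A$ times an average of values of $\partial_AY$. Lemma 1(b) then gives, for $v\to u$ with $u$ of level $l$ and for nonempty $A$ in the subtree of $v$,

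$$
|[h_v]_A|\prec\sqrt{N_{l-1}}\,d^{-\ell(A,v)/2},\qquad |[\delta_u]_B|\prec d^{-\ell(B,u,o)/2}. \tag{7}
$$

Let $T$ be the set of non-leaf nodes in the tree spanning $S$ and $o$. For $u\in T$, put

$$
\eta_u=\dot z_u-\sum_{v\in T,\ v\to u}W_v\dot h_v .
$$

Since $\delta_u\cdot W_v\dot h_v=\delta_v\cdot\dot z_v$, the sum $\sum_{u\in T}\delta_u\cdot\eta_u$ telescopes to $F$. By parity,

$$
\langle x_S,F\rangle=\sum_{u\in T}\ \sum_{A\sqcup B=S}\big\langle x_S,\,[\delta_u]_B\cdot[\eta_u]_A\big\rangle. \tag{8}
$$

If $A\neq\emptyset$ lies in the subtree of a child $v$ of $u$, then $[\eta_u]_A=\theta_v[h_v]_A$. For other nonempty $A$ it vanishes. Also $[\delta_o]_B=0$ unless $B=\emptyset$. So every nonzero term with $A\ne\emptyset$ corresponds to a cut.

We bound such a term in three ways, using (7), $x_S\prec1$ and Markov's inequality.

1. If $\mathsf b>\beta$, then $u$ is hidden. Lemma 3(a) and (3) give $\|\eta_u\|^2\lesssim\nu_lN\|F\|^2$. The term is therefore $\lessapprox d^{(\beta-\mathsf b)/2}\|F\|$.
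2. If $\mathsf a>\beta$, then $v$ is hidden. By Lemma 3(b), the term is at most $\|\theta_v^\top\delta_u\|\,\|x_S[h_v]_A\|\lessapprox d^{(\beta-\mathsf a)/2}\|F\|$.
3. Otherwise $\mathsf a,\mathsf b<\beta$, which forces $\mathsf c>\tau$. Since $|\theta_v|\le|\vartheta|/\sqrt{k_lN_{l-1}}$, the term is $\lessapprox d^{-\mathsf c/2}|\vartheta|$.

It remains to treat $A=\emptyset$. A cut at a leaf has forward index $0$ and cost $\mathscr L<\mathscr L_\beta$, so its backward index exceeds $\beta$. That index is $\mathscr L-\alpha_1$ for a CNN and $\mathscr L-1$ for an LCN. The formula for $\mathsf b$ with $B=S$ and $u\in T$ gives at least this value. So the first bound applies.

The sum (8) has boundedly many terms, which completes the proof. ∎

### C.2 A cut is sufficient

Write $\Delta(\cdots)\asymp d^{\ell(\cdots)}$ for the product of the filter sizes over the edges of the subtree spanning the listed nodes.

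For a set $A$ of leaves in the subtree of $w$, define a vector $\pi_w^A$ recursively. It equals $1$ at a leaf. At a hidden node of level $l$,

$$
\pi_w^A=\bigodot_{v\to w,\ A_v\ne\emptyset}\sqrt{k_l}\,W_v\pi_v^{A_v},
$$

where $A_v$ is the part of $A$ in the subtree of $v$. An empty product is the all-ones vector.

**Lemma 4.** *For hidden $w$, the entries of $\pi_w^A$ are $\prec1$, and $|\pi_w^A|^2/N=1+O_\prec(N^{-1/2})$. If $\psi=\phi'$, or if $\psi=\phi$ and $A\ne\emptyset$, then*

$$
\frac1N\,\pi_w^A\cdot\psi(z_w)=\frac{c\,x_A}{\sqrt{\Delta(A,w)}}+O_\prec(N^{-1/2}),
$$

*where $c\ne0$ depends only on $\phi$, $\psi$ and the shape of the subtree.*

*Proof.* Given the lower layers, the channels are i.i.d. In channel $j$, the factors $X_v=\sqrt{k_l}(W_v\pi_v^{A_v})_j$ are independent centered Gaussians. Their variances are $|\pi_v^{A_v}|^2/N_{l-1}$, and

$$
\operatorname{Cov}(X_v,z_{w,j})=k_l^{-1/2}\,\pi_v^{A_v}\cdot h_v/N_{l-1}.
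$$

If there are $s$ factors, Gaussian integration by parts gives

$$
\mathbb E\Big[\psi(z_{w,j})\prod_vX_v\Big]=\mathbb E\big[\psi^{(s)}(z_{w,j})\big]\prod_v\operatorname{Cov}(X_v,z_{w,j}).
$$

The variance of $z_{w,j}$ is $1+O_\prec(N^{-1/2})$. The claims follow by induction from (C) and Assumption-$\phi$(a). ∎

Call $S$ *generic* if distinct hidden nodes of its spanning tree use distinct blocks. In an LCN, every $S$ is generic.

**Proposition 2.** *Let $S$ be generic, and fix a cut with $\mathsf a,\mathsf b<\beta$. There is a vector $\vartheta$, depending on the weights, such that*

$$
F_\vartheta(x)-x_S\prec d^{(\max(\mathsf a,\mathsf b)-\beta)/2},\qquad |\vartheta|^2\prec d^{\mathsf c}.
$$

*Proof.* Let the cut edge be $v\to u$, with $u$ of level $l$.

**The forward piece.** Put $\bar\pi=\sqrt{\Delta(A,v)}\,\pi_v^A/(cN)$, with $c$ from Lemma 4, or $\bar\pi=1$ if $v$ is a leaf. Perturb only the block $W_v$, by a matrix $\theta_v=y\bar\pi^\top$. At each node $w$ of level $l$, this gives $\dot z_w=\xi_wy$ for a scalar $\xi_w$, and

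$$
\xi_u=\bar\pi\cdot h_v=x_A+O_\prec(d^{(\mathsf a-\beta)/2}). \tag{9}
$$

For $w\ne u$, the scalar $\xi_w$ vanishes in an LCN and has the law of $\xi_u$ in a CNN. Thus $\xi_w\prec1$. If $u=o$, take $y=1$ and the proof is complete. Assume from now on that $u$ is hidden.

**The backward piece.** Let $u=u_l,\dots,u_L$ be the hidden nodes on the path to the root, and put $V_i=W_{u_i}$. Partition $B$ into sets $B_i$ according to the lowest $u_i$ above each leaf, and put $\pi_i=\pi_{u_i}^{B_i}$. Since $S$ is generic, the $\pi_i$ involve none of the blocks $V_l,\dots,V_L$.

We resample these blocks as follows. Take independent copies $\tilde V_i$, independent standard Gaussian vectors $g_l,\dots,g_{L-1}\in\mathbb R^N$, and an independent sign vector $g_L$. Put $y_i=\pi_i\odot g_i$ and $\hat y_i=y_i/|y_i|$, and set

$$
V_L=\frac{g_L^\top}{\sqrt{k_{L+1}N}},\qquad
V_i=\tilde V_i+\hat y_{i+1}\Big(\frac{g_i}{\sqrt{k_{i+1}N}}-\tilde V_i^\top\hat y_{i+1}\Big)^{\!\top}\quad(i<L). \tag{10}
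$$

Given the other blocks and the variables of index above $i$, the vector $\hat y_{i+1}$ is fixed and $V_i$ has its original Gaussian law. So (10) preserves the law of the network.

By Lemma 4 and (C), $|y_i|=\sqrt N+O_\prec(1)$. Hence, entrywise, $\hat y_i\prec N^{-1/2}$ and $\sqrt N\hat y_i=y_i+O_\prec(N^{-1/2})$. We choose $y=\sqrt N\hat y_l$.

**Propagation.** Put $\sigma_i=(\nu_i/\nu_l)^{1/2}$. We claim that every node $w$ of level $i\in[l,L]$ satisfies

$$
z_w=\tilde z_w+\lambda_w\hat y_i,\qquad \dot z_w=\zeta_w+\mu_w\sqrt N\hat y_i, \tag{11}
$$

where $(\tilde z_w,\zeta_w,\pi_i)$ is independent of $g_i$, and

$$
\tilde z_{w,j},\ \lambda_w\prec1,\qquad \zeta_{w,j},\ \mu_w\prec\sigma_i .
$$

For $i=l$, take $\lambda_w=0$, $\zeta_w=0$ and $\mu_w=\xi_w$.

Assume (11) at level $i$. The entries of $z_w-\tilde z_w$ are $\prec N^{-1/2}$. Replace $z_w$ by $\tilde z_w$, apply (C) to the independent entries of $g_i$, and replace it back. This gives

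$$
g_i\cdot h_w\prec\sqrt N,\qquad Q_w:=\frac{g_i\cdot\dot h_w}N=\mu_w\frac{\pi_i\cdot\phi'(z_w)}N+O_\prec\Big(\frac{\sigma_i}{\sqrt N}\Big). \tag{12}
$$

Let $w'$ have level $i+1\le L$. Define $\tilde z_{w'}$ and $\zeta_{w'}$ from the true values of $h$ and $\dot h$ at level $i$, using $\tilde V_i$ in place of $V_i$. They do not involve $g_{i+1}$, and (P) gives the required bounds. For an LCN, this uses that at most one child has nonzero $\dot h$.

If no child of $w'$ uses $V_i$, take $\lambda_{w'}=\mu_{w'}=0$. If the child $w$ uses it, then (10) gives

$$
\lambda_{w'}=\frac{g_i\cdot h_w}{\sqrt{k_{i+1}N}}-\hat y_{i+1}\cdot\tilde V_ih_w,\qquad
\mu_{w'}=\frac{Q_w}{\sqrt{k_{i+1}}}-\frac{\hat y_{i+1}\cdot\tilde V_i\dot h_w}{\sqrt N}.
$$

The matrix $\tilde V_i$ is independent of the vectors multiplying it, and $\sigma_i/\sqrt{k_{i+1}}\le\sigma_{i+1}$. Therefore $\lambda_{w'}\prec1$ and

$$
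\mu_{w'}=Q_w/\sqrt{k_{i+1}}+O_\prec(\sigma_{i+1}/\sqrt N). \tag{13}
$$

This proves (11).

**The output.** The node $u_L$ contributes $\sqrt{N/k_{L+1}}\,Q_{u_L}$ to $F$. The other children of the root contribute $0$ in an LCN, and $O_\prec(1)$ in a CNN by (P). Iterate (12) and (13) along the path, and evaluate each $\pi_i\cdot\phi'(z_{u_i})/N$ by Lemma 4. For a constant $c'\neq0$, this gives

$$
F=c'\sqrt{\frac N{\Delta(B,u,o)}}\;\xi_u\,x_B+O_\prec(\nu_l^{-1/2}).
$$

Divide $\vartheta$ by the coefficient of $\xi_ux_B$. The error becomes $O_\prec(d^{(\mathsf b-\beta)/2})$, and (9) gives the first assertion. Finally,

$$
|\vartheta|^2=k_lN_{l-1}|\theta_v|^2\prec k_l\,\Delta(A,v)\,\Delta(B,u,o)\asymp d^{\mathsf c}. \qquad ∎
$$

### C.3 From monomials to all targets

Let $R_t=t\Theta(I+t\Theta)^{-1}$, and let $R_\infty$ be the projection onto the tangent space. The usual variational formulas are

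$$
\langle f,(I-R_t)f\rangle=\min_\vartheta\Big\{\|f-F_\vartheta\|^2+\frac{|\vartheta|^2}t\Big\},\qquad
\langle f,R_tf\rangle=\sup_\vartheta\frac{\langle f,F_\vartheta\rangle^2}{\|F_\vartheta\|^2+|\vartheta|^2/t}. \tag{14}
$$

For an eigenspace $E$ with projection $\Pi_E$, put $\rho_E=\mathbb E\operatorname{tr}(\Pi_ER_t)/\dim E$.

Spaces of spherical harmonics with different degree assignments are inequivalent, absolutely irreducible representations of $O(p)^{n_1}$. By Schur's lemma, the $G$-average of $\mathbb ER_t$ is therefore $\sum_E\rho_E\Pi_E$. For an LCN, $\mathbb ER_t$ is already $G$-invariant. In both cases, every target satisfies

$$
\mathbb E\langle f,R_tf\rangle=\sum_E\rho_E\,\mathbb E\|\Pi_Ef\|^2. \tag{15}
$$

The same holds for the projection of a target onto any sum of eigenspaces.

We claim that, uniformly over nonconstant $E$,

$$
1-\rho_E\lesssim d^{-c}\ \text{ if }\mathscr L_\beta(E)<\tau,\qquad \rho_E\lesssim d^{-c}\ \text{ otherwise}. \tag{16}
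$$

For fixed $K$, an eigenspace of degree at least $K$ has dimension $\gtrsim p^K$, while $\operatorname{tr}R_t\le P$. Taking $K$ large settles these eigenspaces. Boundedly many remain, each of the form $E(S)$.

For $g$ uniform in $G$, we have $\rho_E\|x_S\|^2=\mathbb E\langle x_S\circ g,R_t(x_S\circ g)\rangle$, and $\|x_S\|\to1$. After an orthogonal change of coordinates in each patch, $x_S\circ g$ is a monomial $x_{S'}$ with a spanning tree of the same shape. Appendix A allows this change of coordinates.

In a CNN, two distinct nodes of level $l$ in this random tree share a block with probability at most $1/k_{l+1}$. A level with two nodes has $\alpha_{l+1}>0$. So $S'$ is generic with probability $1-O(d^{-c})$.

There are four cases.

* If $S$ is not learnable, then $\rho_E=0$, because every $F_\vartheta$ is additive over the children of the root.
* If $\mathscr L(S)>\tau$, use $\operatorname{tr}R_t\le t\|\Phi\|^2$, Lemma 1(c) and (1).
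* If $\mathscr L(S)<\tau\le\mathscr L_\beta(S)$, use Proposition 1 and the second formula in (14).
* If $\mathscr L_\beta(S)<\tau$, use Proposition 2 for an optimal cut and the first formula in (14).

Exceptional events cost at most their probability, since $0\preceq R_t\preceq I$. This proves (16).

Both operators in Theorem 1 are functions $U$ of $\Theta$ satisfying $U^2\preceq2R_t$ and $(I-U)^2\preceq2(I-R_t)$. Put $f_1=\Pi_{<\tau}f$ and $f_2=f-f_1$. Then

$$
\|Uf-f_1\|^2\le4\langle f_1,(I-R_t)f_1\rangle+4\langle f_2,R_tf_2\rangle .
$$

The theorem follows from (15) and (16). ∎

## D Proof of Theorem 2

Condition on the weights and the target. Put $\Sigma=\mathbb E_x\Phi\Phi^\top$, $b=\mathbb E_xf\Phi$ and $\Sigma_t=\Sigma+I/t$. Hats denote the empirical versions, with $\hat b=\frac1m\sum_iy_i\Phi(x_i)$.

We use the following form of Rudelson's inequality [18]. If $X_i\in\mathbb R^P$ are i.i.d. with $|X_i|^2\le K$ and $\mathbb EX_iX_i^\top\preceq I$, and if $K\log P\le m$, then

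$$
\mathbb E\Big\|\frac1m\sum_iX_iX_i^\top-\mathbb EX_1X_1^\top\Big\|_{\rm op}\lesssim\sqrt{K\log P/m}.
$$

By Lemma 1(c), $X=\Sigma_t^{-1/2}\Phi(x)$ satisfies $|X|^2\prec t$. Truncate at $K=\sqrt{tm}$. With probability tending to one, this changes no sample. By Cauchy–Schwarz, it changes the population moments by less than any power of $1/d$. Rudelson's inequality and Chebyshev's inequality now give, with probability tending to one,

$$
\|\Sigma_t^{-1/2}(\hat\Sigma-\Sigma)\Sigma_t^{-1/2}\|_{\rm op}+|\Sigma_t^{-1/2}(\hat b-b)|\le d^{-c}. \tag{17}
$$

Let $\vartheta_s$ and $\hat\vartheta_s$ be the population and empirical flows. The spectral theorem gives $\|F_{\vartheta_s}\|\le1$ and $|\vartheta_s|^2\le s$. Hence $|\Sigma_t^{1/2}\vartheta_s|^2\le2$ for $s\le t$. Duhamel's formula reads

$$
\hat\vartheta_t-\vartheta_t=\int_0^t\mathrm e^{-(t-s)\hat\Sigma}\big[\hat b-b-(\hat\Sigma-\Sigma)\vartheta_s\big]\,ds .
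$$

By (17), $\Sigma_t\preceq2\hat\Sigma_t$. Therefore

$$
\|\Sigma_t^{1/2}\mathrm e^{-s\hat\Sigma}\Sigma_t^{1/2}\|_{\rm op}\le 2/t+2\min(\|\hat\Sigma\|_{\rm op},1/s).
$$

The integral of this bound over $[0,t]$ is $O(\log d)$. It follows that $\|\hat f_t-F_{\vartheta_t}\|\lesssim d^{-c}\log d$. Since $F_{\vartheta_t}=(I-\mathrm e^{-t\Theta})f$, Theorem 1 gives the first claim.

For fixed $d$, the model (2) and its first two $\vartheta$-derivatives converge to those of $F_\vartheta$ as $\kappa\to\infty$. The convergence is uniform in $x$ and on bounded sets of parameters. By continuous dependence for ODEs, the gradient flows converge on $[0,t]$, uniformly for bounded initial weights and labels. Choosing $\kappa(d)$ large gives the second claim. ∎

## E Proof of Theorem 3

(a) A cut with $\mathsf a,\mathsf b<\beta$ has cost below $2\beta+1$. Apply Theorem 1 with a finite $\tau>2\beta+1$ outside $\Gamma$. With probability tending to one, the population flow gives $\vartheta$ with $|\vartheta|^2\le d^\tau$ and $\|F_\vartheta-f\|\le d^{-c}$, and all initial weights are at most $d$.

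The second derivatives of $\mathcal N$ in the parameters are polynomially bounded on balls of polynomial radius. So for $\kappa=d^C$ with $C$ large, the function (2) is within $d^{-c}$ of $F_\vartheta$. Placing its two networks side by side realizes it with $2N$ channels and polynomially bounded weights. For a deterministic target, positive probability implies existence.

(b) Let $S$ consist of $k$ coordinates in one patch. Cut with $A=S$, taking $v$ to be the ancestor of $S$ at level $i=(L-k)/2$. Then

$$
\mathsf a=\frac{k+i-1}L=\beta^*,\qquad \mathsf b=\frac{L-i-1}L=\beta^* .
$$

So $\mathscr W\le\beta^*$. For $\beta>\beta^*$, apply (a) with a noncritical exponent between $\beta^*$ and $\beta$, and add unused channels.

Now let $\beta<\beta^*$. Then $P\asymp d^{1/L+2\beta}$, whereas (1) gives

$$
\dim E\asymp d^{(L+k-1)/L}=d^{1/L+2\beta^*}.
$$

On weights bounded by $d^C$, the map from weights to functions is $d^{O(1)}$-Lipschitz. Its image therefore has a $1/4$-net with $\exp(O(P\log d))$ elements. A uniform unit vector of $E$ lies within $3/4$ of a fixed function with probability at most $\exp(-c\dim E)$. Since $P\log d=o(\dim E)$, a union bound completes the proof. ∎
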